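# An exact $R^2$ threshold for composite quantile regression in models with single-index structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the linearity condition, the linear composite quantile regression (CQR) coefficient is a multiple of the index vector. We study how far this gives a consistent and efficient direction estimate when the link is arbitrary. Take normal covariates, a response with finite variance and bounded conditional density, and CQR over all quantile levels. If the population $R^2$ of least squares is below $w=0.5875\ldots$, the multiple can be zero, even with a smooth link and normal errors. If $R^2\ge w$, the efficiency of CQR relative to least squares always exceeds $1/2$. We find the exact threshold for every symmetric unimodal index. For covariates with linear conditional mean and constant conditional covariance, the sharp efficiency guarantee as $R^2\to1$ is $9\pi^4/1024=0.856\ldots$, rather than the Hodges–Lehmann constant $0.864$.

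*MSC:* 62G05; 62G20; 62J02

*Keywords:* Composite quantile regression; Linearity condition; Relative efficiency; Rearrangement; Single-index structure

## 1. Introduction

Suppose that a response $y$ depends on a covariate vector $\boldsymbol x\in\mathbb R^d$ only through one linear combination, so that

$$y=G(\boldsymbol\theta_0^\top\boldsymbol x,\epsilon), \tag{1.1}$$

where $G$ is unknown and $\epsilon$ is independent of $\boldsymbol x$. Only the direction of $\boldsymbol\theta_0$ is identifiable. When $E(\boldsymbol x\mid\boldsymbol\theta_0^\top\boldsymbol x)$ is linear, this direction can be estimated by a linear fit that ignores $G$. Li and Duan (1989) showed this for least squares (LS) and other convex criteria, and Zhu et al. (2012) for quantile regression. Wang and Lin (2014) proposed the composite quantile regression (CQR) of Zou and Yuan (2008) as a robust and efficient choice. They proved that its population coefficient is $\kappa\boldsymbol\theta_0$ for some scalar $\kappa$.

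The method needs $\kappa\ne0$. The familiar exception is a symmetric link, for which LS fails as well (see Cook and Weisberg, 1991). This leaves open whether CQR can fail when LS works well, and how much efficiency it can lose.

The available efficiency guarantees do not answer these questions. In a linear model, CQR with many levels behaves like the Wilcoxon rank regression of Jaeckel (1972); see Tu et al. (2026). Its efficiency relative to LS is then at least $0.864$ (Hodges and Lehmann, 1956). Related comparisons exist for methods that estimate the regression function (Kai et al., 2010; Feng et al., 2012). Ghosh et al. (2026) obtained $0.864$ under a misspecified covariate adjustment by ranking LS residuals. In all these settings the two competing methods have the same population residual. Under (1.1), the linear CQR and LS fits can have different slopes and different residuals.

Let $R^2$ be the population coefficient of determination of LS. We assume the linearity condition, an index with a density, and a response with finite variance and bounded conditional density. For CQR over all levels we prove the following results, which to our knowledge are new.

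(i) For each symmetric unimodal index law there is an explicit $w$ such that $R^2>w$ forces $\kappa\ne0$. Every $R^2\in(0,w)$ is compatible with $\kappa=0$.

(ii) If the covariates also have constant conditional covariance, the worst-case efficiency jumps at $w$ from zero to a positive value. For normal covariates this value lies between $0.502$ and $0.597$.

(iii) Under the same covariance condition and for any index law, the efficiency exceeds $0.518$ once $R^2$ reaches an explicit level. This constant cannot be raised to $0.540$. As $R^2\to1$, the best guarantee valid for all index laws is exactly $9\pi^4/1024$.

Result (i) marks the limit of the link-free property of CQR. With normal covariates, its coefficient can vanish while LS explains 58% of the variance. Result (ii) shows that the guarantee does not fade gradually: at 59%, no link can double its asymptotic variance relative to LS.

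Section 2 states the results and Section 3 gives numerical values. The proofs are in the Appendix.

## 2. Main results

### 2.1. Direction recovery

Fix $d\ge2$. After standardization, $E\boldsymbol x=0$, $\operatorname{var}(\boldsymbol x)=I_d$ and $|\boldsymbol\theta_0|=1$. Put $z=\boldsymbol\theta_0^\top\boldsymbol x$, $P=I_d-\boldsymbol\theta_0\boldsymbol\theta_0^\top$ and $\boldsymbol x_\perp=P\boldsymbol x$. We use the following conditions.

(C1) $E(\boldsymbol x_\perp\mid z)=0$.

(C2) The law $F$ of $z$ has a density $f$, $Ey^2<\infty$, and $y$ has a uniformly bounded conditional density given $z$.

Choose the sign of $\boldsymbol\theta_0$ so that $R=\operatorname{corr}(y,z)\ge0$. By (C1), $R^2$ is the coefficient of determination of the LS fit of $y$ on $\boldsymbol x$.

With $\rho_\tau(u)=u(\tau-\mathbf 1_{(u<0)})$ and $\tau_k=k/(K+1)$, the CQR criterion is

$$\mathcal L_K(\boldsymbol\theta)=\frac1{K+1}\sum_{k=1}^K\min_bE\rho_{\tau_k}(y-b-\boldsymbol\theta^\top\boldsymbol x).$$

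For $K=\infty$ the sum becomes an integral over $\tau\in(0,1)$. This gives $\mathcal L_\infty(\boldsymbol\theta)=\frac14E|\Delta y-\boldsymbol\theta^\top\Delta\boldsymbol x|$, where $\Delta$ denotes the difference between two independent observations. Let $\kappa_K$ be any minimizer of $c\mapsto\mathcal L_K(c\boldsymbol\theta_0)$. By (C1) and Jensen's inequality, $\kappa_K\boldsymbol\theta_0$ minimizes $\mathcal L_K$.

Let $a_\infty(u)=u-\frac12$. Let $a_K$ be the step function obtained by averaging $a_\infty$ over each of the $K+1$ equal subintervals of $[0,1]$. For symmetric $F$, define $t_K$ and $w_K$ by

$$E\{za_K(F(z));|z|\le t_K\}=\tfrac12E\{za_K(F(z))\},\qquad w_K=E(z^2;|z|>t_K). \tag{2.1}$$

As a function of $\Pr(|z|\le t_K)$, the first expectation is continuous, and it is strictly increasing once positive. Hence $w_K\in(0,1)$ is well defined. Since $a_K\to a_\infty$ uniformly, $w_K\to w_\infty$. Write

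$$t=t_\infty,\qquad w=w_\infty,\qquad\lambda=t/\{2F(t)-1\}.$$

**Theorem 1.** *Assume (C1) and (C2), let $F$ be symmetric, and let $1\le K\le\infty$.*

*(i) If $F$ is unimodal and $R^2>w+\lambda/\{\sqrt{12}(K+1)\}$, then $\kappa_K>0$.*

*(ii) For every $R_0\in(0,\sqrt{w_K})$ there are a smooth function $g$ and a $\delta>0$ such that the model $y=g(z)+\delta\epsilon$, $\epsilon\sim N(0,1)$, has $R=R_0$ and $\mathcal L_K$ is uniquely minimized at $\boldsymbol 0$.*

**Remark 1.** For symmetric unimodal $F$, the threshold is therefore exactly $w$ when $K=\infty$, and it tends to $w$ as $K\to\infty$. This covers every elliptical $\boldsymbol x$ with a density when $d\ge3$. In the models of (ii), the support of the CQR target says nothing about the support of $\boldsymbol\theta_0$. So the obstruction concerns variable selection as well as estimation.

### 2.2. Efficiency

From now on $K=\infty$ and $\kappa=\kappa_\infty$. For fixed finite $K$ there is no positive efficiency guarantee even in a linear model, because the error density can be small at all $K$ quantiles. We add the usual constant covariance condition, which normal covariates satisfy.

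(C3) $E(\boldsymbol x_\perp\boldsymbol x_\perp^\top\mid z)=P$.

Given $n$ independent observations, let $\hat{\boldsymbol\theta}$ minimize the sample version of $\mathcal L_\infty$. This is Jaeckel's estimate, and also the CQR estimate with $K=n-1$. Let $\tilde{\boldsymbol\theta}$ be the LS estimate. Let $r=y-\kappa z$ have density $f_r$, and put

$$B=\int f_r^2,\qquad\sigma=\sqrt{1-R^2}.$$

The following calculation is standard.

**Proposition 1.** *Assume (C1)–(C3) and scale $y$ to have variance one. Then $\kappa$ is unique, $\hat{\boldsymbol\theta}\to\kappa\boldsymbol\theta_0$ and $\tilde{\boldsymbol\theta}\to R\boldsymbol\theta_0$ in probability, and*

$$\sqrt nP\hat{\boldsymbol\theta}\to_dN\{0,P/(12B^2)\},\qquad\sqrt nP\tilde{\boldsymbol\theta}\to_dN(0,\sigma^2P).$$

*If $\kappa=0$, then $\hat{\boldsymbol\theta}/|\hat{\boldsymbol\theta}|$ is inconsistent for $\pm\boldsymbol\theta_0$.*

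For $R>0$, the asymptotic efficiency of the CQR direction relative to the LS direction is therefore

$$\mathrm{ARE}=12B^2\kappa^2\sigma^2/R^2. \tag{2.2}$$

This expression does not depend on the scale of $y$. To bound it, put $\gamma=\operatorname{corr}\{z,F(z)\}$ and $s=\sqrt{1-\gamma^2}$. Define

$$\Psi(m)=\frac{\pi^{4/3}}{R^2}\Big(\frac{3m}5\Big)^{10/3},\qquad m_1=\Big(1-\frac{\sigma^2}{\gamma^2}\Big)^{1/2},\qquad m_2=\frac{\gamma R^2}\sigma-sR.$$

Both $m_1$ and $m_2$ are positive when $\sigma<\gamma$.

**Theorem 2.** *Assume (C1)–(C3).*

*(i) For any $F$, if $R^2\ge(1+s)/2$, then $\kappa>0$,*

$$\mathrm{ARE}\ge\Psi(m_1)>0.518,\qquad\text{and}\qquad\mathrm{ARE}\ge\frac{9\pi^4}{1024}\Big\{1-\frac{(1+s)\sigma}{\gamma R}\Big\}^2.$$

*(ii) Let $F$ be symmetric and unimodal, and let $R^2\ge w$. Then $\mathrm{ARE}\ge c_F$, where $c_F>0$ depends only on $F$. If also $\sigma<\gamma$, then*

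$$\mathrm{ARE}\ge\Psi\{\min(m_1,m_2)\}.$$

*For normal $F$ this gives $\mathrm{ARE}>0.502$ whenever $R^2\ge w$.*

### 2.3. Sharpness

Let $\mathcal E(F,R)$ be the infimum of (2.2) over all models (1.1) that satisfy (C1)–(C3) and have index law $F$ and correlation $R$. By Theorem 1(ii), $\mathcal E(F,R)=0$ when $F$ is symmetric and $0<R^2<w$.

**Theorem 3.** *(i) If $F$ is symmetric and unimodal, then*

$$\mathcal E(F,\sqrt w)\le\frac{12I^4}{w(1-w)},\qquad I=\int_{-t}^t\Big\{\int_{|x|}^tuf(u)\,du\Big\}^{1/2}f(x)\,dx.$$

*For uniform $F$, $w=(1+s)/2=1/2$ and this bound equals $2^{-2/3}\cdot9\pi^4/1024<0.540$.*

*(ii) For each $\gamma\in(0,1]$ there is a symmetric $F$ with this value of $\gamma$ and with $w=(1+s)/2$.*

*(iii) For every $F$,*

$$\frac{9\pi^4}{1024}\le\liminf_{R\to1}\mathcal E(F,R)\le\limsup_{R\to1}\mathcal E(F,R)<0.864.$$

*For some $F$ the limit exists and equals $9\pi^4/1024$.*

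**Remark 2.** By (ii), the level $(1+s)/2$ in Theorem 2(i) cannot be lowered for any $\gamma$. By (iii), the Hodges–Lehmann bound fails for every index law, even for $R^2$ arbitrarily close to one. The location of the jump and the constant $9\pi^4/1024$ are exact. The height of the jump is only bracketed.

## 3. Numerical values

For normal $z$, with density $\phi$ and distribution function $\Phi$, we have $\gamma^2=3/\pi$, and (2.1) becomes

$$\phi(t)\{\Phi(t)-\tfrac12\}+\frac{\Phi(-\sqrt2\,t)}{2\sqrt\pi}=\frac1{8\sqrt\pi},\qquad w=2\{t\phi(t)+\Phi(-t)\}.$$

Thus $t\approx1.3884$ and $w\approx0.58756$. The additional term in Theorem 1(i) is about $0.48/(K+1)$. For median regression, $t_1=\sqrt{2\log2}$ and $w_1\approx0.709$.

Table 1 evaluates the formulas of Theorems 2 and 3. Lower bounds are rounded down and upper bounds up.

**Table 1.** The threshold and the jump in worst-case efficiency.

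| Index law | $w$ | $\mathcal E$ for $R^2<w$ | Lower bound on $\mathcal E$ for $R^2\ge w$ | Upper bound on $\mathcal E$ at $R^2=w$ |
|---|---|---|---|---|
| Uniform | 0.5000 | 0 | 0.528 | 0.540 |
| Normal | 0.5876 | 0 | 0.502 | 0.597 |
| Laplace | 0.6672 | 0 | 0.459 | 0.637 |

For normal covariates, the guarantee rises to $0.638$, $0.708$ and $0.774$ at $R^2=0.7$, $0.8$ and $0.9$.

## Appendix

Write $V=F(z)$, $Q=F^{-1}$, $\langle\xi,\eta\rangle=E(\xi\eta)$ and $\|\xi\|^2=E\xi^2$. The *rank* of a continuously distributed variable $\xi$ is $F_\xi(\xi)$. We use the rearrangement inequality: for fixed marginals, $E(\xi\eta)$ is largest for the comonotone coupling and smallest for the countermonotone one.

Let $U_c$ be the rank of $y-cz$. Minimizing over the intercepts gives

$$\mathcal L_K(c\boldsymbol\theta_0)=E\{(y-cz)a_K(U_c)\}=\max_UE\{(y-cz)a_K(U)\},$$

where $U$ ranges over uniform variables. So $-E\{za_K(U_c)\}$ is a subgradient at $c$. When continuously distributed variables converge in probability to a continuously distributed limit, their ranks converge in probability. The subgradient is therefore continuous in $c$, and

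$$\frac d{dc}\mathcal L_K(c\boldsymbol\theta_0)=-E\{za_K(U_c)\}. \tag{A.1}$$

**Lemma 1.** *Let $F$ be symmetric and unimodal. For every uniform variable $U$ on $[0,1]$, however coupled with $z$, and every nondecreasing $h\in L^2[0,1]$,*

$$E\{z-h(U)\}^2+\lambda E(zU)\ge1-w. \tag{A.2}$$

**Proof.** For an interval $A\subset[0,1]$, let $p$ be its length and $\mu$ the average of $Q$ over it. Put

$$\Lambda(A)=\int_A(Q-\mu)^2-\frac\lambda2\int_A\!\int_A|Q(u)-Q(v)|\,du\,dv.$$

For $A^*=[F(-t),F(t)]$, equation (2.1) gives

$$\Lambda(A^*)=1-w-2\lambda E\{z(V-\tfrac12);|z|\le t\}=1-w-\lambda E(zV).$$

We show that the left side of (A.2) is at least $\lambda E(zV)+\sum_j\Lambda(A_j)$ for some partition into intervals. We then show that $\sum_j\Lambda(A_j)\ge\Lambda(A^*)$.

*Step 1: reduction to intervals.* By $L^2$ approximation, let $h$ take finitely many values. Put $k(u)=h(u)-\lambda u/2$. The left side of (A.2) equals

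$$E\{z-k(U)\}^2+\lambda E\{Uk(U)\}+\lambda^2/12. \tag{A.3}$$

The graph of $k$ consists of segments of slope $-\lambda/2$ separated by upward jumps. The support of $k(U)$ is thus a union of disjoint compact intervals $C_1<\dots<C_N$, on which its density is at least $2/\lambda$. Since $k$ descends only continuously, it never passes from one $C_j$ to a lower one. Hence the sets $A_j=k^{-1}(C_j)$ are consecutive intervals. The quantile function $q$ of $k(U)$ maps the interior of $A_j$ into $C_j$ and is $(\lambda/2)$-Lipschitz there.

Let $S$ reflect each $A_j$ about its midpoint. Replace $U$ by $\tilde U=S(V)$ and $k$ by $\tilde k=q\circ S$. The variable $\tilde k(\tilde U)=q(V)$ has the law of $k(U)$ and is comonotone with $z$, so the first term of (A.3) does not increase. On each $A_j$, the function $\tilde k$ is the decreasing rearrangement of $k$, so the second term does not increase either.

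By the Lipschitz bound, $\tilde h(u)=\tilde k(u)+\lambda u/2$ is nondecreasing on each $A_j$. Given $V\in A_j$, the variables $z$ and $\tilde h(\tilde U)$ therefore have nonpositive covariance, and

$$E[\{z-\tilde h(\tilde U)\}^2;V\in A_j]\ge\int_{A_j}(Q-\mu_j)^2.$$

Also,

$$E\{z(\tilde U-V);V\in A_j\}=-\frac12\int_{A_j}\!\int_{A_j}|Q(u)-Q(v)|\,du\,dv.$$

Summing over $j$ completes the step.

*Step 2: the best family of intervals.* Mix $f$ with a small multiple of $\phi$, keeping $t$ fixed and $\lambda=t/\{2F(t)-1\}$. As the mixing weight tends to zero, the quantile functions converge in $L^2$, so the inequality $\sum_j\Lambda(A_j)\ge\Lambda(A^*)$ passes to the limit. We may therefore assume that $f$ is positive and strictly decreasing in $|z|$.

By compactness, $\sum_j\Lambda(A_j)$ has a minimizer among families of at most $N$ closed intervals with disjoint interiors. The family need not cover $[0,1]$. Choose a minimizer with the fewest intervals.

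Moving an endpoint $u$ outward changes $\Lambda$ at the rate $b(b-\lambda p)$, where $b=|Q(u)-\mu|$. Moving inward is always allowed. Hence no endpoint is $0$ or $1$, where $Q$ is infinite, and $b\le\lambda p$ at every endpoint.

If two intervals touched, their means would satisfy $0<\mu_2-\mu_1\le\lambda(p_1+p_2)$. Merging them would change the sum by

$$p_1p_2(\mu_2-\mu_1)\Big(\frac{\mu_2-\mu_1}{p_1+p_2}-\lambda\Big)\le0,$$

contrary to the choice of the family. So every endpoint can move both ways, and $b=\lambda p$ at both ends of each interval.

Thus $\mu$ is both the midpoint of $Q(A_j)$ and the conditional mean of $z$ on it:

$$\int_0^bx\{f(\mu+x)-f(\mu-x)\}\,dx=0.$$

This forces $\mu=0$, and then $b=\lambda\{2F(b)-1\}$. Since $b/\{2F(b)-1\}$ is strictly increasing, $b=t$. The minimizing family is therefore empty or $\{A^*\}$. Along symmetric intervals the rate above is negative for $b<t$, so $\Lambda(A^*)<0$ and the minimum is $\Lambda(A^*)$. $\square$

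**Proof of Theorem 1.** (i) Standardize $y$ and let $U$ be its rank. If $\kappa_K\le0$, convexity and (A.1) give $E\{za_K(U)\}\le0$. Hence

$$E(zU)\le\|a_\infty(U)-a_K(U)\|=1/\{\sqrt{12}(K+1)\}.$$

Lemma 1 with $h(U)=Ry$ gives $1-R^2+\lambda/\{\sqrt{12}(K+1)\}\ge1-w$, contrary to the hypothesis.

(ii) Choose $t'$ with $\Pr(t_K<|z|\le t')$ positive and small. For small $\eta>0$, put

$$y_0=z\mathbf 1_{(|z|>t')}-\eta z\mathbf 1_{(|z|\le t')}.$$

Its rank $U$ is $1-V$ on $\{|z|\le t'\}$ and $V$ elsewhere. Such reversals are familiar extremal couplings for rank correlations (Nelsen, 2006; Ansari et al., 2026). By (2.1), $E\{za_K(U)\}<0$. Also, $\operatorname{corr}(y_0,z)$ is close to $\sqrt{w_K}$ and so exceeds $R_0$.

Both strict inequalities persist for $y_{\delta_0}=g_0(z)+\delta_0\epsilon$ when $g_0$ is smooth, $\|g_0(z)-y_0\|$ is small, and $\delta_0$ is small.

For $\delta\ge\delta_0$, the normal error makes the criterion for $y_\delta=g_0(z)+\delta\epsilon$ strictly convex. Its coefficient $\kappa_K(\delta)$ is thus unique, and it is continuous in $\delta$ by convexity. By (A.1), $\kappa_K(\delta_0)<0$. Since $y_\delta/\delta\to\epsilon$, we also have $\kappa_K(\delta)/\delta\to0$ as $\delta\to\infty$.

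The response $y_\delta-\kappa_K(\delta)z$ has CQR coefficient zero. Its correlation with $z$ is continuous in $\delta$, exceeds $R_0$ at $\delta_0$, and tends to zero. It therefore equals $R_0$ for some $\delta$. $\square$

**Proof of Proposition 1.** Given the two covariate vectors, $\Delta r$ has a uniformly bounded, continuous density $\psi(\cdot\mid z,z')$, and $E\psi(0\mid z,z')=B$. So $M=4\mathcal L_\infty$ is twice continuously differentiable. Its Hessian at $\kappa\boldsymbol\theta_0$ is

$$H=2E\{\Delta\boldsymbol x\Delta\boldsymbol x^\top\psi(0\mid z,z')\}=4BP+2E\{(\Delta z)^2\psi(0\mid z,z')\}\boldsymbol\theta_0\boldsymbol\theta_0^\top,$$

by (C1) and (C3). This is positive definite, so the minimizer is unique.

The sample version $M_n$ is a U-statistic. At $\kappa\boldsymbol\theta_0+\boldsymbol u/\sqrt n$, the error in linearizing its kernel is at most

$$2n^{-1/2}|\boldsymbol u^\top\Delta\boldsymbol x|\,\mathbf 1_{(|\Delta r|\le n^{-1/2}|\boldsymbol u^\top\Delta\boldsymbol x|)},$$

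which has second moment $o(1/n)$. Therefore

$$n\{M_n(\kappa\boldsymbol\theta_0+\boldsymbol u/\sqrt n)-M_n(\kappa\boldsymbol\theta_0)\}=\tfrac12\boldsymbol u^\top H\boldsymbol u-\boldsymbol u^\top\boldsymbol S_n+o_p(1).$$

Here $\boldsymbol S_n/\sqrt n$ is the U-statistic with mean-zero kernel $\Delta\boldsymbol x\operatorname{sgn}(\Delta r)$. By Hoeffding's projection, $\boldsymbol S_n$ is asymptotically normal, and $P\boldsymbol S_n$ has limiting covariance $16E[\boldsymbol x_\perp\boldsymbol x_\perp^\top\{F_r(r)-\frac12\}^2]=\frac43P$.

Convex random functions with such a pointwise expansion have minimizers $H^{-1}\boldsymbol S_n+o_p(1)$ (Hjort and Pollard, 1993). This gives the limit law for $\hat{\boldsymbol\theta}$. If $\kappa=0$, then $\sqrt n\hat{\boldsymbol\theta}$ has a normal limit whose $P$-component is nonzero almost surely, which gives the inconsistency.

LS is consistent by the law of large numbers. By (C1) and (C3), $n^{-1}\sum_i\boldsymbol x_{\perp i}z_i=O_p(n^{-1/2})$. The normal equations then give

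$$\sqrt nP\tilde{\boldsymbol\theta}=n^{-1/2}\sum_i\boldsymbol x_{\perp i}(y_i-Ey-Rz_i)+o_p(1),$$

and each summand has covariance $\sigma^2P$. $\square$

Now let $U$ be the rank of $r$ and put $J=\sqrt{12}(U-\frac12)$. Call a random variable $\xi$ *admissible* if $E\xi=0$, $\|\xi\|\le1$, and

$$T(u):=E(\xi;U>u)\ge0\quad\text{for all }u\in[0,1].$$

The admissible variables form a convex set containing $J$. The first inequality below is in the spirit of Gastwirth and Wolff (1968). The second rests on an inequality of Sz.-Nagy (1941), whose short proof we include.

**Lemma 2.** *If $\xi$ is admissible, then*

$$B\langle\xi,r\rangle\ge\Big(\int_0^1\sqrt T\Big)^2,\qquad\big(\sqrt{12}B\langle\xi,r\rangle\big)^3\ge\pi^2\Big(\frac{3\langle\xi,J\rangle}5\Big)^5.$$

**Proof.** By Fubini's theorem, $\langle\xi,r\rangle=\int T(F_r(x))\,dx$. Also, $\int_0^1\sqrt T=\int\sqrt{T(F_r(x))}f_r(x)\,dx$. The Cauchy–Schwarz inequality gives the first claim.

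Next, $T(0)=T(1)=0$ and $\int T=\langle\xi,J\rangle/\sqrt{12}$. Since $T'(u)=-E(\xi\mid U=u)$, we have $\int T'^2\le1$. Let $b=\max\sqrt T$, which we may assume is positive. As $T$ rises from $0$ to $b^2$ and returns,

$$\frac{\pi b^3}4=2\int_0^{b^2}(b\sqrt x-x)^{1/2}dx\le\int|T'|(b\sqrt T-T)^{1/2}\le\Big(b\int\sqrt T-\int T\Big)^{1/2}.$$

Rearranging and using the arithmetic–geometric mean inequality,

$$\int\sqrt T\ge\frac{\int T}b+\frac{\pi^2b^5}{16}\ge6\Big\{\frac{\pi^2}{16}\Big(\frac{\int T}5\Big)^5\Big\}^{1/6}.$$

Substituting this into the first claim gives the second. $\square$

**Proof of Theorem 2.** Standardize $y$ and write $y=Rz+e$, so that $\langle e,z\rangle=0$ and $\|e\|=\sigma$. By (A.1), $\langle J,z\rangle=0$. Put $X(\xi)=-\langle\xi,z\rangle$.

Suppose that $\xi$ is admissible and $X(\xi)=\sigma$. Then $\|\xi+\sigma z\|\le R$, so

$$\langle\xi,r\rangle=(\kappa-R)\sigma+\langle\xi+\sigma z,e\rangle\le\kappa\sigma.$$

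Lemma 2 and (2.2) give

$$\mathrm{ARE}\ge\Psi(\langle\xi,J\rangle),\qquad\text{with }\kappa>0\text{ if }\langle\xi,J\rangle>0. \tag{A.4}$$

It remains to construct such a $\xi$ with $\langle\xi,J\rangle$ large.

Put $J_z=\sqrt{12}(V-\frac12)$ and $D=J-J_z$. By rearrangement, $\langle D,h(U)\rangle\ge0$ for every nondecreasing $h\in L^2$. Moreover, $X(D)=\gamma$ and $\|J_z-\gamma z\|=s$. It follows that

$$\|D+\gamma z\|\le1+s,\qquad\|D\|^2=2-2\langle J,J_z-\gamma z\rangle\le2(1+s).$$

(i) The hypothesis gives $2(1+s)\le\gamma^2/\sigma^2$, and so $\|D\|\le\gamma/\sigma$. Choose $\nu\ge1$ with $\|\nu J-J_z\|=\gamma/\sigma$, and put

$$\xi=(\sigma/\gamma)(\nu J-J_z)=(\sigma/\gamma)\{(\nu-1)J+D\}.$$

This is an admissible unit vector with $X(\xi)=\sigma$. Its component orthogonal to $J$ has norm at most $\sigma/\gamma$. Hence $\langle\xi,J\rangle\ge m_1$, and (A.4) applies.

For fixed $F$, the quantity $\Psi(m_1)$ is proportional to $(R^2-s^2)^{5/3}/R^2$, which increases in $R$. At $R^2=u:=(1+s)/2$,

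$$\Psi(m_1)=\pi^{4/3}(3/5)^{10/3}\{1-1/(4u)\}^{5/3}/u.$$

This increases on $[\frac12,\frac23]$ and decreases on $[\frac23,1]$. Its values at $\frac12$ and $1$ are $0.5280\ldots$ and $0.5189\ldots$, which proves the first bound.

For the second bound, take $\xi=J$ in Lemma 2. Then $T(u)=\sqrt3\,u(1-u)$ and $\langle J,r\rangle=\langle J,e\rangle\le\sigma$, so $\sqrt{12}B\sigma\ge3\pi^2/32$. Furthermore,

$$0\le\langle D,r\rangle=\langle D+\gamma z,e\rangle-(R-\kappa)\gamma\le(1+s)\sigma-(R-\kappa)\gamma.$$

Thus $\kappa/R\ge1-(1+s)\sigma/(\gamma R)\ge0$. Insert these two inequalities in (2.2).

(ii) Let $h$ be the $L^2$ projection of $z$ on the closed convex cone of nondecreasing functions of $U$. Then $h-z$ has nonnegative inner product with every member of the cone, and it is orthogonal to $h$ and to constants. So $\xi_0=(h-z)/\|h-z\|$ is admissible. Since $E(zU)=0$, Lemma 1 gives

$$X(\xi_0)=\|h-z\|=(1-\|h\|^2)^{1/2}\ge\sqrt{1-w}\ge\sigma.$$

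*Existence of $c_F$.* Put $\alpha=\sigma/X(\xi_0)$ and $\xi=\alpha\xi_0+(1-\alpha)J$. Then $\xi$ is admissible, $X(\xi)=\sigma$, and

$$\langle\xi,J\rangle\ge\max\{1-\alpha,\langle h,J\rangle\}.$$

If $\|h\|^2\le w/2$, then $\alpha^2\le(1-w)/(1-w/2)<1$. Otherwise, choose $L$, depending only on $F$, with $\|z\mathbf 1_{(|z|>L)}\|\le w/4$. Then $w/2<\langle h,z\rangle\le L\,E|h|+w/4$. Since $Eh=0$,

$$\langle h,J\rangle=\tfrac{\sqrt3}2E|\Delta h|\ge\tfrac{\sqrt3}2E|h|\ge\sqrt3\,w/(8L).$$

In both cases (A.4) gives a positive bound depending only on $F$.

*The explicit bound.* If $\|D\|\le\gamma/\sigma$, the construction in (i) gives $\mathrm{ARE}\ge\Psi(m_1)$. Otherwise, $\xi_1=D/\|D\|$ is admissible and $0<X(\xi_1)<\sigma$. Some convex combination $\xi$ of $\xi_0$ and $\xi_1$ then has $X(\xi)=\sigma$.

For $i=0,1$ we have $\langle\xi_i,D\rangle\ge\gamma/X(\xi_i)$. This is an identity for $i=1$, and for $i=0$ it follows from $\langle h,D\rangle\ge0$. Convexity of $x\mapsto1/x$ gives $\langle\xi,D\rangle\ge\gamma/\sigma$. Also,

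$$\langle\xi,J_z\rangle=-\gamma\sigma+\langle\xi+\sigma z,J_z-\gamma z\rangle\ge-\gamma\sigma-sR.$$

Adding the two inequalities gives $\langle\xi,J\rangle\ge m_2$, and (A.4) applies.

Finally, $\Psi(m_2)$ is proportional to $R^{4/3}(\gamma R/\sigma-s)^{10/3}$, so it too increases in $R$. For normal $F$ and $R^2=0.5875<w$, we have $\Psi(m_1)=0.555\ldots$ and $\Psi(m_2)=0.5024\ldots$. $\square$

**Lemma 3.** *Let $U$ be uniform with $E(zU)=0$. Let $r=h(U)$, with $h$ increasing, have finite variance and a bounded density $f_r$. Put $B=\int f_r^2$, $c=\operatorname{cov}(z,r)$ and $\omega=\{\operatorname{var}(r)-c^2\}^{1/2}$. Then, for $0<R<1$,*

$$\mathcal E(F,R)\le12B^2(\omega-c\sigma/R)^2.$$

**Proof.** First suppose that $U$ has a bounded conditional density given $z$. Put $y=\kappa z+r$ with $\kappa=\omega R/\sigma-c$, and take $\boldsymbol x_\perp\sim N(0,P)$ independent of $(z,U)$. This model satisfies (C1)–(C3) and has correlation $R$. By (A.1), its CQR coefficient is $\kappa$, so (2.2) gives the claim.

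In general, let $U_N=(\lfloor NU\rfloor+\eta)/N$, where $\eta$ is an independent uniform variable. Then $U_N$ is uniform, has conditional density at most $N$, and satisfies $|U_N-U|\le1/N$. Construct $V_2$ from $V$ in the same way with $N=2$, so that $E(zV_2)>0$. Replacing $U_N$ by $V_2$ or $1-V_2$ on an independent event of suitable probability $o(1)$ restores $E(zU_N)=0$. Now $h(U_N)$ has the law of $r$ and converges to $r$ in $L^2$. Apply the first case and let $N\to\infty$. $\square$

**Proof of Theorem 3.** (i) Let $U=1-V$ on $\{|z|\le t\}$ and $U=V$ elsewhere. By (2.1), $E(zU)=0$. For $u\in A^*=[F(-t),F(t)]$, put

$$T(u)=\int_u^{F(t)}Q,\qquad q(u)=\int_{1/2}^uT^{-1/2}.$$

Then $\int_{A^*}\sqrt T=I$. The function $T$ is concave, is positive inside $A^*$, and vanishes linearly at its ends. Hence $q$ is bounded.

Let $h=\delta q$ on $A^*$ and $h=Q$ elsewhere. For small $\delta>0$, Lemma 3 applies with $B=I/\delta+O(1)$ and $\operatorname{var}(r)=w+O(\delta^2)$. Integration by parts gives

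$$c=w-\delta\int_{A^*}Qq=w-\delta\int_{A^*}Tq'=w-\delta I.$$

Thus $\omega^2=w(1-w)+2w\delta I+O(\delta^2)$. At $R^2=w$,

$$\omega-c\sigma/R=\frac{\delta I}{\sqrt{w(1-w)}}+O(\delta^2).$$

Letting $\delta\to0$ proves the bound.

For uniform $F$, we have $s=0$, and $A^*$ has length $p$ with $p^3=1/2$. Hence $w=1/2$ and $I=3^{1/4}\pi p^2/8$, which gives the stated value.

(ii) Put $u=(1+s)/2$, let $V$ be uniform, and let $J_z=\sqrt{12}(V-\frac12)$. Define

$$z=\begin{cases}\sqrt{(1-u)/u}\,J_z,&|2V-1|\le u^{1/3},\\[2pt]\sqrt{u/(1-u)}\,J_z,&\text{otherwise.}\end{cases}$$

This variable is symmetric, has a density, and is increasing in $V$. Since $E(J_z^2;|2V-1|\le u^{1/3})=u$, it has variance one, and each region contributes $\sqrt{u(1-u)}$ to $E(zJ_z)$. Hence $\operatorname{corr}(z,V)=2\sqrt{u(1-u)}=\gamma$, and (2.1) gives $w=u$.

(iii) The lower bound follows from Theorem 2(i). By Lemma 3, the upper limit is at most $12B^2\omega^2$ for any pair $(z,r)$ allowed there.

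Let $h$ be the quantile function of the density $\frac34(1-x^2)$ on $[-1,1]$, for which $12B^2\operatorname{var}(r)=0.864$. Let $b$ be the residual of $h$ after projection on the affine functions in $L^2[0,1]$. It is bounded and nonzero. Give $(U,V)$ the density $1+\eta\,b(u)(v-\frac12)$, with $\eta>0$ small. Then $E(zU)=0$ and $c=\eta E(zV)\int b^2>0$. Hence $12B^2\omega^2<0.864$ for every $F$.

For equality, let $r$ have density $\frac12\cos x$ on $[-\pi/2,\pi/2]$. Then $J=\sqrt3\sin r$, $B=\pi/8$ and $\langle r,J\rangle=\sqrt3\,\pi/8$. Let $z$ be the standardized version of $r-\langle r,J\rangle J$. It has a density, being a nonconstant analytic function of $r$. We have $E(zU)=0$ and $\omega=\langle r,J\rangle$, so

$$12B^2\omega^2=36(\pi/8)^4=9\pi^4/1024.\qquad\square$$
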